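# Safe Staggered Rollouts: The Value of Keeping Old Policies Live

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe meta-policy fixes in advance when retrained policies are deployed, subject to a budget $\epsilon$ on the expected number of updates that lower population value. In the existing theory, every update moves the whole population to one policy. We ask how much is gained if up to $m$ versions may be live at once, with all shares still fixed in advance. In the diffusion model of Zhou, Li and Zhu (2026), we determine the optimal regret over $T$ periods up to $O(1/T)$, uniformly in $m$. Their leading constant $\frac12$ becomes $\frac49+\frac1{9m(m+1)}$. An optimal plan is Bulgarian solitaire: each release moves one equal cohort from every live version to the newest. For a least-squares learner in dimension $d$, staggering changes the rate. The optimal cumulative regret has order $\epsilon^{-2/(md)}(\log T/\log\log T)^{1+2/(md)}$, and with no limit on versions it is asymptotic to $2\log T\log\log T/\log\log\log T$. The lower bounds cover all prespecified mixtures of trained candidates.

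## 1 Introduction

An organization that retrains a model need not give the new version to everyone at once. Hospitals can be upgraded in groups, and web traffic can be split among several versions. The usual reason for staggering is to learn from the early groups before exposing the rest.

That reason disappears when the deployment plan must be filed before the models are trained. Zhou, Li and Zhu (2026) study such plans under a budget $\epsilon$ on the expected number of harmful updates. They show that it suffices to deploy the newest candidate at each update. When policy value follows a diffusion, they obtain the optimal regret

$$
\frac{B}{2T}\Big[L-\frac32\log L\Big]+O(T^{-1}),\qquad L=\log\frac T\epsilon, \tag{1}
$$

where $B$ depends on the drift and volatility. Their plans keep exactly one version live. We ask whether staggering helps when nothing is learned from it, and what each additional live version is worth.

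Staggering does help, because it changes how a release weights the increments of the learning curve. A full replacement weights equally all increments since the previous update. A release that draws users from several old versions puts more weight on recent increments, and so reaches the same signal-to-noise ratio with less delay. With $m$ live versions, the best weights form the staircase $(m,m-1,\dots,1)$. This staircase is a fixed point of Bulgarian solitaire, so every release can use it.

Our first theorem replaces (1) by

$$
\Big(\frac49+\frac1{9m(m+1)}\Big)\frac BT\Big[L-\frac32\log L+\log\min\{m,\sqrt L\}\Big]+O(T^{-1}).
$$

Staggering therefore removes one ninth of the regret asymptotically, and no more. A second live version already gives two thirds of that saving.

Our second theorem treats a least-squares learner, whose update risks have polynomial tails. With one live version, the cost of safety grows like $\epsilon^{-2/d}$, so the logarithmic law in (1) fails. Keeping $m$ versions live divides this exponent by $m$. With no limit on versions, the overhead relative to the unconstrained cumulative loss falls from a power of $\log T$ to less than $\log\log T$, and we find its exact constant.

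**Related Work.** Mixing an incumbent with a new policy is the basis of conservative and safe policy iteration (Kakade and Langford, 2002; Pirotta et al., 2013). Phased-release methods choose the exposed share of users from accumulating outcomes (Xu et al., 2018; Li et al., 2023). Feng (2020) allows soft approvals, which weight several model versions using monitoring data. These methods choose their weights from observed data. Ours are fixed in advance, as in Zhou et al. (2026), which is the closest work and the source of our objective, safety constraint and diffusion model.

A second literature controls harm over repeated updates. Feng et al. (2021) bound the expected number of bad approvals, and Balachandran (2026) spreads one error budget over a stream of audits. Monotone learning modifies a learner so that its risk does not increase with the sample size (Mhammedi, 2021; Bousquet et al., 2022). We leave the learner unchanged and never evaluate a candidate.

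Several of our tools are classical. The unconstrained case of Lemma 1 is a one-sided form of the variational problem of Hodges and Lehmann (1956). Its triangular solution also appears in boundary smoothing (Cheng et al., 1997). The cycles of Bulgarian solitaire were classified by Brandt (1982). Appendix C uses the standard fourth-moment bound for Gaussian quadratic forms (see He et al., 2008). To our knowledge, the optimality of the solitaire rollout and both regret theorems are new.

## 2 Problem Setup

In period $t\in\{1,\dots,T\}$, a learner produces a candidate $\pi_t$ with random population value $V_t$. Deployment does not affect training.

A *rollout* is a deterministic sequence $p=(p_t)$, where $p_t$ is a probability distribution on $\{1,\dots,t\}$. In period $t$, a representative share $p_t(s)$ of the population is served by $\pi_s$. For example, each arriving unit may draw its version independently from $p_t$. The deployed value is

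$$U_t=\sum_{s\le t}p_t(s)V_s .$$

A period $t\ge2$ with $p_t\ne p_{t-1}$ is a *release*. A rollout has *width* $m$ if every $p_t$ has at most $m$ atoms, and $m=\infty$ imposes no restriction. Users may be moved to any trained version, including an older one.

Define the regret and the risk by

$$
\mathcal R_T(p)=\frac1T\sum_{t=1}^T\mathbb E[V_t-U_t],\qquad S_T(p)=\sum_{t=2}^Tq_t,\qquad q_t=\mathbb P(U_t<U_{t-1}).
$$

A rollout is *feasible* if $S_T(p)\le\epsilon$. Its deployed value is then nondecreasing over the whole horizon with probability at least $1-\epsilon$. We study

$$
\mathcal R^\star_{T,m}(\epsilon)=\inf\{\mathcal R_T(p):\ p\text{ is feasible and has width }m\}.
$$

The case $m=1$ is exactly the problem of Zhou et al. (2026).

## 3 Proposed Algorithm

### 3.1 Kernel Reformulation

For real $s$, let $F_t(s)=p_t([s,\infty))$ be the share of users whose version was trained at time $s$ or later. The *kernel* of a release is $k_t=F_t-F_{t-1}$. It vanishes outside $(1,t]$, is constant on each interval $(i-1,i]$, and satisfies $|k_t|\le1$. Summation by parts gives

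$$
U_t-U_{t-1}=\sum_{i=2}^tk_t(i)\,(V_i-V_{i-1}). \tag{2}
$$

A kernel concentrated on recent increments delivers improvements promptly. A kernel with small $L^2$ norm carries little noise. The next lemma gives the exact tradeoff, in terms of

$$
c_m=\frac49+\frac1{9m(m+1)}=\frac{(2m+1)^2}{9m(m+1)},\qquad c_\infty=\frac49 .
$$

**Lemma 1 (Staircase inequality).** *For every release of a width-$m$ rollout and every $w>0$,*

$$
\int_0^w(w-a)\,k_t(t-a)\,da\le\Big(\frac{4w^3}{27c_m}\Big)^{1/2}\|k_t\|_{L^2[t-w,t]}.
$$

*For finite $m$, equality holds when $a\mapsto k_t(t-a)$ consists of $m$ steps of length $2w/(2m+1)$, with heights proportional to $m,m-1,\dots,1$.*

### 3.2 The Solitaire Rollout

A move in Bulgarian solitaire takes one card from each pile and forms a new pile from these cards. Piles of sizes $m,m-1,\dots,1$ reproduce themselves under this move.

Divide the population into $n=m(m+1)/2$ equal cohorts, and treat cohorts as cards and live versions as piles. With equally spaced releases, each move has the extremal kernel of Lemma 1.

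> **Algorithm 1: Solitaire Rollout**
>
> **Input:** horizon $T$, finite width $m$, spacing function $h(\cdot)\ge1$.
>
> 1. Set $n=m(m+1)/2$, $\tau_0=1$ and $\tau_{j+1}=\tau_j+h(\tau_j)$. Put $t_j=\lceil\tau_j\rceil$ as long as $\tau_j\le T$.
> 2. Serve everyone with $\pi_1$ before period $t_{2m}$.
> 3. In period $t_{2m}$, assign $m-i$ cohorts to $\pi_{t_{2m-i}}$, for $i=0,\dots,m-1$.
> 4. In each later period $t_j$, move one cohort from every live version to $\pi_{t_j}$.

## 4 Theoretical Analysis

We analyze the diffusion model first and a least-squares learner second. All proofs are in the appendices.

**Assumption 1 (Itô diffusion; Zhou et al., 2026).** For fixed, strictly positive $\mu,\sigma\in C^1[0,1]$ and a standard Brownian motion $\mathsf W$,

$$
V_t=V_0+\frac1T\int_0^t\mu(s/T)\,ds+\frac1T\int_0^t\sigma(s/T)\,d\mathsf W_s .
$$

Write $I=\mu^2/(2\sigma^2)$, $B=\int_0^1\mu(u)/I(u)\,du$ and $L=\log(T/\epsilon)$. Set

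$$
\bar m=\min\{m,\lfloor\sqrt L\rfloor\},\qquad z=L-\tfrac32\log L+\log\bar m .
$$

**Theorem 1 (Optimal regret at every width).** *Let Assumption 1 hold, and let $T^{-a_0}\le\epsilon<1/2$ for a fixed $a_0$. As $T\to\infty$, uniformly in $\epsilon$ and $m\in\{1,2,\dots,\infty\}$,*

$$
\mathcal R^\star_{T,m}(\epsilon)=\frac{c_mBz}{T}+O(T^{-1}).
$$

*Algorithm 1 is feasible and attains this bound when run with width $\bar m$ and*

$$
h(t)=\frac{2(2\bar m+1)}{3\bar m(\bar m+1)}\cdot\frac{z+C_0}{I(t/T)},
$$

*where $C_0$ is a sufficiently large constant.*

The factor $c_m$ comes from the shape of the kernel. The term $\log\bar m$ is the cost of dividing the budget among more releases. The two effects balance when $m$ is of order $\sqrt L$.

The shares in Algorithm 1 do not depend on the learning dynamics, which enter only through the spacing. As $m$ grows, the ages of the deployed versions approach a triangular distribution.

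**Corollary 1 (Versions and releases needed).** *Under the assumptions of Theorem 1:*

1. *$\mathcal R^\star_{T,\infty}(\epsilon)=\frac{4B}{9T}[L-\log L]+O(T^{-1})$.*
2. *Width $m$ attains this value up to $O(T^{-1})$ if and only if $m=\Omega(\sqrt L)$.*
3. *Every feasible width-$m$ rollout with regret $\mathcal R^\star_{T,m}(\epsilon)+O(T^{-1})$ makes $\Omega(T\bar m/L)$ releases. Algorithm 1 makes $O(T\bar m/L)$.*

Under Assumption 1, waiting makes an update exponentially safer. A statistical learner can behave differently, because an old estimate may be very accurate by chance.

**Assumption 2 (Least-squares learner).** The observations are i.i.d. $N(\theta,\mathrm{Id}_d)$. Candidate $t$ is the mean $\hat\theta_t$ of the first $t$ observations, and $V_t=-|\hat\theta_t-\theta|^2$.

**Theorem 2 (Staggering changes the rate).** *Let Assumption 2 hold, and fix $d\ge1$ and $0<\epsilon<1/60$.*

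*(a) For each fixed finite $m$ and all sufficiently large $T$,*

$$
T\,\mathcal R^\star_{T,m}(\epsilon)\asymp\epsilon^{-2/(md)}\Big(\frac{\log T}{\log\log T}\Big)^{1+2/(md)},
$$

*with implied constants depending only on $m$ and $d$.*

*(b) As $T\to\infty$,*

$$
T\,\mathcal R^\star_{T,\infty}(\epsilon)=(2+o(1))\,\frac{\log T\,\log\log T}{\log\log\log T}.
$$

*For each $\delta>0$, width $O(\log\log T)$ suffices to reach the constant $2+\delta$.*

The rollouts behind Theorem 2 release at geometric times and leave geometrically small shares on old versions. Each old version then contributes a comparable expected gain to the next release. One lucky incumbent is no longer enough to make a release harmful, and the risk behaves as if the dimension were $md$. With no limit on width, the leading constant does not depend on $d$.

## 5 Numerical Illustration

The following values are evaluated from the theorems; no simulation is involved.

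| Live versions $m$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Cohorts in Algorithm 1 | 1 | 3 | 6 | 10 | $\Theta(L)$ |
| $c_m$ | 1/2 | 25/54 | 49/108 | 9/20 | 4/9 |
| Asymptotic saving in Theorem 1 | 0 | 7.4% | 9.3% | 10% | 11.1% |
| Power of $\log T$ in Theorem 2, $d=1$ | 3 | 2 | 5/3 | 3/2 | 1 |

For a finite example, take constant coefficients with $I=1/5$. Full replacement every 90 periods gives a mean deployed age of 44.5 periods. In steady state, Algorithm 1 with $m=2$ and spacing 52 gives a mean age of about 42.8. Its risk per period is also lower, at most $(90/52)e^{-0.72}<0.85$ times that of full replacement.

## 6 Conclusion

We determined the value of staggering a deployment plan that cannot react to data. Under diffusion dynamics it is at most one ninth of the regret asymptotically, and Bulgarian solitaire is optimal up to $O(1/T)$ at every width. For a least-squares learner, each additional live version improves the rate.

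Three limitations suggest further work. First, safety refers to population value, and an individual cohort may be moved to a worse version much more often. Second, we take the law of the learning curve as known and do not analyze its estimation from historical trajectories. Third, Theorem 2(a) identifies the order of the regret but not its constant.

# Appendices

## A Proof of Lemma 1

Write $k(a)=k_t(t-a)$ and $g(a)=w-a$. For $m=\infty$, the claim is the Cauchy–Schwarz inequality.

Let $m$ be finite. Measure the age of version $s$ as $t-s$. Then $k$ is the distribution function of age under $p_t$ minus that under $p_{t-1}$. Let $a_1<\dots<a_r$, with $r\le m$, be the ages of the atoms of $p_{t-1}$, and put $a_0=0$. The function $k$ is nondecreasing on each $[a_{i-1},a_i)$ and nonpositive on $[a_r,\infty)$.

Let $J_i=[a_{i-1},a_i)\cap[0,w]$ have length $\delta_i$, and put $e=w-\sum_i\delta_i$. Let $\bar g_i$ be the mean of $g$ on $J_i$, omitting intervals of length zero. Since $g$ is decreasing and nonnegative, Chebyshev's integral inequality and then Cauchy–Schwarz give

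$$
\int_0^wgk\le\sum_i\bar g_i\int_{J_i}k\le\Big(\sum_i\delta_i\bar g_i^2\Big)^{1/2}\|k\|_{L^2[0,w]} .
$$

Direct integration gives

$$
\sum_i\delta_i\bar g_i^2=\frac{w^3}3-\frac13\Big(e^3+\sum_i2(\delta_i/2)^3\Big).
$$

The bracket is a sum of cubes of at most $2m+1$ nonnegative numbers with total $w$. It is therefore at least $w^3/(2m+1)^2$. The inequality follows because $\frac13\big(1-(2m+1)^{-2}\big)=4/(27c_m)$.

If $r=m$ and every $\delta_i=2e$, then $\bar g_i=2e(m+1-i)$. Each inequality above is then an equality for the stated staircase. ∎

## B Proofs for the Diffusion Model

### B.1 Notation

Write $\mu_s=\mu(s/T)$, and similarly $\sigma_s$ and $I_s$. Subscripts $+$ and $-$ on these functions denote their maxima and minima. Positive constants $c,C$ may change between lines, but do not depend on $T$, $\epsilon$, $m$ or the rollout. We take $T$ large, so that $L\asymp\log T$ and $3L/4\le z\le L$. Sums over $t$ without limits run over releases.

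By (2), $T(U_t-U_{t-1})$ is Gaussian with mean and variance

$$
M_t=\int\mu_sk_t(s)\,ds,\qquad v_t=\int\sigma_s^2k_t(s)^2\,ds>0 .
$$

Since $\epsilon<1/2$, every release of a feasible rollout has $M_t>0$. Put $x_t=M_t^2/(2v_t)$. When $M_t>0$, we have $q_t=Q(x_t)$, where $Q(x)=\Phi(-\sqrt{2x})$. The normal tail satisfies

$$
c\,e^{-x}x^{-1/2}\le Q(x)\le e^{-x}x^{-1/2}\qquad(x\ge1). \tag{3}
$$

Extend the rollout to real times by $p_t=p_{\min\{\lfloor t\rfloor,T\}}$. Define the *backlog*

$$
D(t)=\int_1^t\mu_s\big(1-F_t(s)\big)\,ds\ge0\qquad(1\le t\le T),
$$

and put $D=0$ elsewhere. On $[1,T]$, the backlog grows at rate $\mu_t$ between releases and drops by $M_t$ at a release. At integer times, $D(t)=T\,\mathbb E[V_t-U_t]$. Hence

$$
T^2\mathcal R_T(p)=\int_1^TD(t)\,dt+O(T). \tag{4}
$$

### B.2 Proof of Theorem 1: Upper Bound

Since $0\le c_{\bar m}-c_m\le C/L$, we may assume $m=\bar m$. Put $x=z+C_0$, so that

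$$h(t)=\frac{(2m+1)x}{3nI_t}\asymp\frac Lm.$$

Once $T$ is large enough that $x\le2L$, the constants in step (I) do not depend on $C_0$.

**(I) Feasibility.** Fix $j\ge2m$ and write $h=h(\tau_j)$. Over $O(L)$ periods, the coefficients change by a factor $1+O(L/T)$. Thus

$$a_i:=t_j-t_{j-i}=ih+O(1)\qquad(0\le i\le2m).$$

For $j>2m$, the kernel is $k=n^{-1}\sum_{i=1}^m\mathbf 1_{(t_{j-i},t_j]}$. Using $\sum_{i,l\le m}\min(i,l)=n(2m+1)/3$, we obtain

$$
\int k=\frac1n\sum_{i\le m}a_i=h\big(1+O(L^{-1})\big),
$$

$$
\int k^2=\frac1{n^2}\sum_{i,l\le m}\min(a_i,a_l)=\frac{(2m+1)h}{3n}\big(1+O(L^{-1})\big).
$$

It follows that

$$x_{t_j}=\big(1+O(L/T)\big)\,I_{t_j}\frac{(\int k)^2}{\int k^2}=x+O(1).$$

At the first release, $0\le k\le1$ and $k=1$ on $(1,t_{m+1}]$. Hence $(\int k)^2/\int k^2\ge\int k\ge(m+1)h-O(1)$. Its exponent is therefore also at least $x-O(1)$.

There are $O(Tm/L)$ releases, so (3) gives

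$$S_T(p)\le C\,TmL^{-3/2}e^{-x}=C\epsilon e^{-C_0}.$$

Fix $C_0$ so that this is at most $\epsilon$.

**(II) Regret.** For $t\in[t_j,t_{j+1})$ with $j\ge2m$,

$$
D(t)=\mu_{t_j}\Big[t-t_j+\sum_{i<m}\frac{m-i}{n}a_i\Big]+O(1)=\mu_{t_j}\Big[t-t_j+\frac{m-1}3h\Big]+O(1).
$$

Its average over this interval is

$$\mu_{t_j}\frac{(2m+1)h}{6}+O(1)=c_mx\frac{\mu_{t_j}}{I_{t_j}}+O(1).$$

The initial and final holds contribute $O(L^2)$ to $\int D$. Summing over intervals and using (4) gives

$$
T^2\mathcal R_T(p)\le c_mBTz+C_1T \tag{5}
$$

for a constant $C_1$. ∎

### B.3 Proof of Theorem 1: Lower Bound

It suffices to consider a feasible width-$m$ rollout that satisfies (5). Constants may now depend on $C_1$.

The argument gives each increment a deadline and counts its delay up to that deadline. Smooth deadlines yield the constant $c_m$. Deadlines perturbed near each release show that large releases are costly, which yields the term $\log\bar m$.

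**(I) Bookkeeping.** The dynamics of $D$ and $D^2$ give

$$\sum_tM_t=\int_1^T\mu_s\,ds-D(T),\qquad D(T)^2+\sum_t\big(D(t-)^2-D(t)^2\big)=2\int_1^T\mu_sD(s)\,ds.$$

Each summand in the second identity is at least $M_t^2$. By (4) and (5),

$$
D(T)\le C\sqrt{TL},\qquad \sum_tM_t^2\le CTL,\qquad \sum_tM_t\asymp T. \tag{6}
$$

Since $D\ge0$, for all real $s$ and all $u>0$,

$$
\sum_{s<t\le s+u}M_t\le D(s)+\mu_+u. \tag{7}
$$

For $\kappa\in[\frac49,\frac12]$, put $w_s=3\kappa z/I_s$, and let $W=3L/I_-$. Then $L/I_+\le w_s\le W/2$ and $|w_s'|\le CL/T$. Integration by parts and (6) give

$$
\sum_tM_tw_t=\int_1^T\mu w+\int_1^Tw'D-w_TD(T)=3\kappa BTz+O(T). \tag{8}
$$

Call a release *regular* if $x_t\ge L/2$. Define

$$
E=\sum_{t\text{ regular}}M_t(z-x_t)_+,\qquad X=\int_1^T(D-\mu_+W)_+,
$$

$$
b_t=\min\{M_t,L\},\qquad Z=\sum_tM_tb_t^2 .
$$

Below, $\|k_t\|$ is the $L^2$ norm on $[t-W,t]$.

**(II) A deadline inequality.**

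**Lemma B.1.** *Let $\eta:\mathbb R\to[-L/I_+,L/I_+]$ be measurable, and put $g_t(s)=(s-t+w_t+\eta(s))_+$ for $s\in[t-W,t]$. Suppose that every release satisfies $\int g_tk_t\le N_t\|k_t\|$ for some $N_t\in[0,W^{3/2}]$. Then*

$$
T^2\mathcal R_T(p)\ge3\kappa BTz+\int_1^T\mu\eta-\sum_tM_tN_t\sqrt{I_t/z}+X-CE-CT .
$$

*Proof.* Let $\omega(s)=w_s+\eta(s)\in[0,W]$. For $s>1$ we have $F_u(s)=\sum_{t\le u}k_t(s)$, and $k_t(s)=0$ when $t<s$. Therefore

$$
\int_s^{s+\omega(s)}\big(1-F_u(s)\big)\,du=\omega(s)-\sum_t(s+\omega(s)-t)_+k_t(s). \tag{9}
$$

Write $\int_1^TD(u)\,du$ as a double integral over $1\le s\le u\le T$, and split it at $u=s+\omega(s)$.

The part with $u>s+\omega(s)$ is at least $X$, because the range $s\in[u-W,u]$ contributes at most $\mu_+W$ to $D(u)$. Extending the other part beyond $u=T$ adds at most $\mu_+W^2$. By (4) and (9),

$$
T^2\mathcal R_T(p)\ge\int_1^T\mu\omega-\sum_tG_t+X-CT,\qquad G_t=\int\mu_s(s+\omega(s)-t)_+k_t(s)\,ds .
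$$

By (3), the number of releases that are not regular is at most $\epsilon/Q(L/2)\le C\sqrt{TL}$. Each has $G_t\le\mu_+W^2$, so together they contribute $O(T)$.

For a regular release, freezing the coefficients on $[t-W,t]$ gives

$$
G_t=\mu_t\int g_tk_t+O(L^3/T),\qquad \mu_t\|k_t\|\le(1+CL/T)\,M_t\sqrt{I_t/x_t}.
$$

Also $\sqrt{z/x_t}\le1+(z-x_t)_+/L$ and $N_t\sqrt{I_t/z}\le CL$. Hence

$$
G_t\le M_tN_t\sqrt{I_t/z}+CM_t(z-x_t)_++C(M_tL^2+L^3)/T .
$$

Sum over the at most $T$ regular releases and use (6). The first term on the right is nonnegative for every release, so its sum may be extended to all releases. ∎

**(III) The cost of limited width.** Take $\kappa=c_m$ and $\eta=0$. Lemma 1 allows $N_t^2=4w_t^3/(27c_m)$, for which $N_t\sqrt{I_t/z}=2w_t/3$. Lemma B.1 and (8) give

$$
T^2\mathcal R_T(p)\ge c_mBTz-CE-CT. \tag{10}
$$

It remains to prove that $E=O(T)$.

**(IV) The cost of large releases.** Take $\kappa=4/9$. For a small constant $0<\lambda\le1/(2I_+)$, set

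$$
\Psi(s)=\max_t\big(\lambda b_t-|s-t|\big)_+^2,\qquad \eta=-\Psi',
$$

with $\eta=0$ where the derivative does not exist. Since $\sqrt\Psi$ is 1-Lipschitz,

$$
\eta^2\le4\Psi\le4\lambda^2L^2,\qquad \Psi(t)\ge\lambda^2b_t^2,\qquad \int\Psi\le\lambda^3\sum_tb_t^3\le\lambda^3Z .
$$

Integration by parts gives $\int_1^T\mu\eta=O(L^2)$.

Take $N_t=\|g_t\|$. With $y=s-t+w_t$, we have $(y+\eta)_+^2\le(y_++\eta)^2$ and

$$\int_{t-w_t}^ty\eta\,ds=-w_t\Psi(t)+\int_{t-w_t}^t\Psi.$$

Consequently

$$
N_t^2\le\frac{w_t^3}3-2w_t\lambda^2b_t^2+6\int_{t-W}^t\Psi .
$$

Bounding the square root by its tangent at $w_t^3/3$, and using $w_t=4z/(3I_t)$, gives

$$
N_t\sqrt{I_t/z}\le\frac{2w_t}3-\frac{2\lambda^2b_t^2}{w_t}+\frac6{w_t^2}\int_{t-W}^t\Psi .
$$

By (7),

$$
\sum_tM_t\int_{t-W}^t\Psi\le\int\Psi\,(D+\mu_+W)\le2\mu_+W\lambda^3Z+\lambda^2L^2X .
$$

Combining the last two displays, with constants independent of $\lambda$,

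$$
\sum_tM_tN_t\sqrt{I_t/z}\le\frac23\sum_tM_tw_t-(c\lambda^2-C\lambda^3)\frac ZL+C\lambda^2X .
$$

Fix $\lambda$ so small that $c\lambda^2-C\lambda^3>0$ and $C\lambda^2\le1$. Lemma B.1 and (8) then give

$$
T^2\mathcal R_T(p)\ge\frac49BTz+\frac{cZ}L-CE-CT. \tag{11}
$$

**(V) Using the budget.** Consider a regular release with $x_t<z$. By (3) and the identity $e^z=T\bar m/(\epsilon L^{3/2})$,

$$
e^{z-x_t}\le C\,\frac{q_tT\bar m}{\epsilon L}=C\cdot\frac{q_tT}{\epsilon M_t}\cdot\frac{\bar mb_t}{L}\cdot\frac{M_t}{b_t}.
$$

Take logarithms and fix $\gamma>0$. For the three fractions use, in order, $\log y\le y$, $\log y\le\gamma y^2+C_\gamma$ and $\log(M_t/b_t)\le M_t/L$. Multiply by $M_t$ and sum. By (6) and $\sum_tq_t\le\epsilon$,

$$
E\le\gamma\,\frac{\bar m^2Z}{L^2}+C_\gamma T. \tag{12}
$$

Now compare (11) with (5). Since $c_m-\frac49\le\bar m^{-2}$ and $\bar m^2\le L$,

$$
\frac{cZ}L\le\frac{CTL}{\bar m^2}+C\gamma\frac ZL+C_\gamma T,
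$$

where $c$ and $C$ do not depend on $\gamma$. A sufficiently small $\gamma$ gives

$$
Z\le CTL^2/\bar m^2. \tag{13}
$$

Then (12) gives $E\le CT$, and (10) completes the proof. ∎

### B.4 Proof of Corollary 1

Part 1 is Theorem 1 with $m=\infty$.

For part 2, the case $m>\sqrt L$ is immediate. Otherwise put $y=\sqrt L/m\ge1$. Theorem 1 gives

$$
\frac TB\big(\mathcal R^\star_{T,m}-\mathcal R^\star_{T,\infty}\big)=\frac z{9m(m+1)}-\frac49\log y+O(1).
$$

The first term has order $y^2$, so the right side is bounded exactly when $y$ is.

For part 3, the rollout satisfies (5) for some $C_1$, and hence (6) and (13). By (6), for a large constant $A$, the releases with $M_t\le AL$ have $\sum M_t\ge cT$. For these releases $M_t\le Ab_t$, so $\sum M_t^3\le A^2Z$. If there are $K$ of them, Hölder's inequality gives $(cT)^3\le K^2A^2Z$. By (13), $K\ge cT\bar m/L$. The count for Algorithm 1 was obtained in Appendix B.2. ∎

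## C Proof of Theorem 2

Write $H=\log T$, $\ell=\log H$ and $e_t=\hat\theta_t-\theta$. Each coordinate of $e$ has covariance $1/\max(s,t)$ between times $s$ and $t$. Define the expected deployed loss and its total by

$$
A_t=d\sum_s\frac{p_t(s)}s,\qquad \mathcal C=\sum_{t=1}^TA_t=T\mathcal R_T(p)+O(H).
$$

Both claimed rates dominate $H$, so it suffices to prove them for $\mathcal C$.

### C.1 Lower Bounds

**(I) Risk of one release.** Let $Y=\sum_i\beta_i(\xi_i^2-1)$ be nonzero, with $\xi_i$ independent standard normals. Then $\mathbb EY^2=2\sum\beta_i^2$ and

$$\mathbb EY^4=48\sum\beta_i^4+3(\mathbb EY^2)^2\le15(\mathbb EY^2)^2.$$

Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/15)^{1/2}$. Since $\mathbb EY_+=\mathbb EY_-=\frac12\mathbb E|Y|$, Cauchy–Schwarz yields

$$
\mathbb P(Y>0)\ge\tfrac1{60},\qquad \mathbb P(Y<0)\ge\tfrac1{60}. \tag{14}
$$

Fix a feasible rollout. At a release,

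$$\Delta_t:=U_t-U_{t-1}=\sum_s(p_{t-1}-p_t)(s)\,|e_s|^2.$$

Diagonalizing this form in standard normal coordinates writes it as a linear combination of independent $\chi^2_d$ variables. By Sylvester's law of inertia, at most $m$ coefficients are positive and at least one is negative.

Let $-\lambda_t$ be the most negative coefficient, and let $\rho_t=\mathbb E\Delta_t=A_{t-1}-A_t$. By (14) and $\epsilon<1/60$, we have $\rho_t>0$. We claim that

$$
q_t\ge\tfrac1{60}\,\mathbb P\Big(\chi^2_1>1+\frac{\rho_t}{\lambda_t}\Big), \tag{15}
$$

$$
q_t\ge\tfrac1{60}\,\mathbb P\Big(\chi^2_{md}<\frac1{1+\rho_t/\lambda_t}\Big)\qquad(m<\infty). \tag{16}
$$

For (15), write $\Delta_t=\Delta'-\lambda_t\xi^2$ with $\Delta'$ independent of the standard normal $\xi$. By (14), $\Delta'\le\rho_t+\lambda_t$ with probability at least $1/60$.

For (16), write $\Delta_t=P-N$, where $P$ and $N$ collect the terms with positive and negative coefficients. Let $\nu=\mathbb EN\ge\lambda_t$. Every coefficient of $P$ is at most $\mathbb EP=\rho_t+\nu$, so $P$ is stochastically dominated by $(\rho_t+\nu)\chi^2_{md}$. The events $\{N\ge\nu\}$ and $\{P<\nu\}$ are independent and together imply $\Delta_t<0$. Applying (14) to $N$ proves (16).

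**(II) Staying current requires negative coefficients.** For $\Lambda\ge1$, let $\varphi(y)=\Lambda^{-1}+(1-y/\Lambda)_+$ on $[0,\infty)$. Define

$$
\Gamma_t=\sum_sp_t(s)\varphi\big(\log\tfrac ts\big),\qquad J_t=\sum_s(p_t-p_{t-1})(s)\varphi\big(\log\tfrac ts\big)\le1 .
$$

Evaluate one coordinate of the quadratic form $\Delta_t$ at the vector $f_s=\varphi(\log(t/s))^{1/2}$, $s\le t$. Its value is $-J_t$.

In that coordinate, the variables $\sqrt t\,e_t$ and $\sqrt{s(s+1)}\,(e_s-e_{s+1})$, $s<t$, are independent standard normals. Since $|(\sqrt\varphi)'|\le1/(2\sqrt\Lambda)$, the squared norm of $f$ in these variables is

$$
tf_t^2+\sum_{s<t}s(s+1)(f_s-f_{s+1})^2\le t(1+2/\Lambda).
$$

Therefore

$$
t\lambda_t\ge\frac{J_t}{1+2/\Lambda}. \tag{17}
$$

Next,

$$
J_t=\Gamma_t-\Gamma_{t-1}+\sum_sp_{t-1}(s)\Big[\varphi\big(\log\tfrac{t-1}s\big)-\varphi\big(\log\tfrac ts\big)\Big].
$$

The bracket is nonnegative, and it is at least $1/(t\Lambda)$ when $s\ge te^{-\Lambda}$. By Markov's inequality, the remaining indices have $p_{t-1}$-mass at most $te^{-\Lambda}A_{t-1}$. Hence

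$$
\sum_{t=2}^TJ_t\ge\frac{H-1-e^{-\Lambda}\mathcal C}{\Lambda}-1. \tag{18}
$$

**(III) Summing over releases.** Summation by parts gives $\sum_tt\rho_t\le\mathcal C+d$. For a threshold $q>0$, at most $\epsilon/q$ releases have $q_t>q$, and each contributes at most 1 to (18).

Suppose that $q_t\le q$ implies $\rho_t/\lambda_t\ge y>0$. Then (17) and (18) give

$$
\mathcal C+d\ge\frac y{1+2/\Lambda}\Big[\frac{H-1-e^{-\Lambda}\mathcal C}{\Lambda}-1-\frac\epsilon q\Big]. \tag{19}
$$

For part (a), we may assume $\mathcal C\le H^4$. Take $\Lambda=4\ell$ and $q=8\epsilon\ell/H$. For large $T$, the bracket in (19) is at least $H/(9\ell)$. Since $\mathbb P(\chi^2_{md}<u)\ge cu^{md/2}$ on $[0,1]$, (16) allows $y=c'q^{-2/(md)}$, where $c'$ depends only on $m$ and $d$. This proves the lower bound in (a).

For part (b), we may assume $\mathcal C\le3H\ell/\log\ell$. Take $\Lambda=\log\ell$ and $q=\ell/H$. The bracket is $(1-o(1))H/\log\ell$, and (15) allows $y=(2-o(1))\ell$. This proves the lower bound in (b). ∎

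### C.2 Upper Bounds

**(I) A geometric profile.** Take integers $m\ge1$ and $r\ge16$, and a number $0<\beta\le1/2$. Put $\alpha=\beta(r-1)$ and

$$
u_i=\beta r^{-i}\quad(1\le i<m),\qquad u_m=0,\qquad u_0=1-\sum_{i=1}^{m-1}u_i .
$$

During the epoch $[r^j,r^{j+1})$, assign share $u_i$ to version $r^{j-i}$. The expected loss accumulated in an epoch is at most $d(r+m\alpha)$.

Let $Y_j=r^{j/2}e_{r^j}$. Since $u_i-u_{i+1}\ge\alpha r^{-i-1}$ for $0\le i<m$, the release at time $r^{j+1}$ satisfies

$$
r^{j+1}\Delta_{r^{j+1}}\ge\alpha\sum_{i<m}|Y_{j-i}|^2-|Y_{j+1}|^2 .
$$

In each coordinate, $Y_i$ and $Y_j$ have covariance $r^{-|i-j|/2}$. By Gershgorin's theorem, the joint covariance matrix has eigenvalues in $[1-\zeta,1+\zeta]$, where $\zeta=2/(\sqrt r-1)\le2/3$.

The joint density of the $m+1$ vectors above is therefore at most $\big(\frac{1+\zeta}{1-\zeta}\big)^{(m+1)d/2}$ times that of independent $N(0,1+\zeta)$ variables. The event that the right side is negative is invariant under scaling. For $0<\gamma<1$, the exponential Markov inequality applied to $\gamma(\chi_d^2-\alpha\chi^2_{md})/2$ bounds the risk of the release by

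$$
\Big(\frac{1+\zeta}{1-\zeta}\Big)^{(m+1)d/2}(1-\gamma)^{-d/2}(1+\gamma\alpha)^{-md/2}. \tag{20}
$$

There are at most $H/\log r$ epochs with $j\ge1$.

**(II) Parameters.** For part (a), take $\beta=\gamma=1/2$ and

$$r=\big\lceil(C_2H/(\epsilon\ell))^{2/(md)}\big\rceil.$$

Then (20) is $O(r^{-md/2})$, and there are $O(H/\ell)$ epochs. For a sufficiently large $C_2=C_2(m,d)$, the total risk is at most $\epsilon/2$. The total loss is $O(rH/\ell)$, as required.

For part (b), fix $\alpha>0$ and $\gamma\in(0,1)$, and take

$$
r=\Big\lceil\frac\ell{\log\ell}\Big\rceil,\qquad \beta=\frac\alpha{r-1},\qquad m=\Big\lceil\frac{2\ell}{\gamma d\log(1+\gamma\alpha)}\Big\rceil .
$$

Now $\zeta\to0$, so (20) is at most $e^{-\ell/\gamma+o(\ell)}=o(1/H)$. The total risk tends to zero. The total loss is at most

$$
\Big(\frac{2\alpha}{\gamma\log(1+\gamma\alpha)}+o(1)\Big)\frac{H\ell}{\log\ell}.
$$

The constant tends to 2 as $\alpha\downarrow0$ and $\gamma\uparrow1$, and $m=O(\ell)$ for each fixed choice.

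**(III) Reaching the profile.** It remains to enter the profile from $\pi_1$, with risk at most $\epsilon/2$ and negligible loss.

Suppose a single version $s$ is replaced by a mixture with expected loss at most $d\delta/s$. Compare both realized losses with $d\delta^{2/3}/s$. The new loss exceeds this level with probability at most $\delta^{1/3}$, by Markov's inequality. The old loss is below it with probability at most $\sqrt d\,\delta^{1/3}$, by considering one coordinate. The risk is therefore at most $(1+\sqrt d)\delta^{1/3}$.

Let $s_0=1$ and $s_i=Ai^6s_{i-1}$. Choose the integer $A\ge2$ so that

$$(1+\sqrt d)A^{-1/3}\sum_{i\ge1}i^{-2}\le\epsilon/2.$$

Deploy $\pi_{s_i}$ alone at time $s_i$, up to the first index $k$ with $s_k\ge r^m$. For both parameter choices, $k=O(m\log r)=O(\ell^2)$.

Hold $\pi_{s_k}$ until the first power $r^j\ge ms_{k+1}$, and then enter the profile. All required versions exist because $j\ge m$. The profile's expected loss is at most $dm/r^j\le d/s_{k+1}$. Hence these $k+1$ releases have total risk at most $\epsilon/2$.

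The loss accumulated before entry is at most

$$dA\sum_{i\le k}i^6+dArm(k+1)^6=r\,\ell^{O(1)}.$$

This is negligible in both (a) and (b). ∎
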